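\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\eqd}{\stackrel{\textnormal{d}}{=}}

\title{A coupling proof of the validity of\\ generalized permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramdas, Barber, Cand\`es and Tibshirani showed that any distribution on permutations gives a valid test of exchangeability, once the data have been shuffled by the inverse of a random draw from that distribution. Existing proofs reduce this to a separate result on the validity of ranks or weighted ranks. We give a two-paragraph proof that uses no auxiliary result. The random permutation is generated from a uniform variable $U$ in such a way that the p-value is the length of a set containing $(0,U]$, and so is at least $U$. The same construction handles sampled permutations and averaged p-values, and bounds how conservative the test can be. We also show that the order in which the two permutations are applied is essential.
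\end{abstract}

\section{Introduction}

Consider a data vector $X=(X_1,\dots,X_n)$ with entries in a measurable space $\Xcal$, and the null hypothesis of exchangeability,
\[
H_0:\ X_\sigma\eqd X\ \textnormal{ for every }\sigma\in\Scal_n.
\]
Here $\Scal_n$ is the set of permutations of $\{1,\dots,n\}$, and $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. Fix a measurable statistic $T:\Xcal^n\to\R$ whose large values count against $H_0$. We call $P$ a \emph{valid p-value} if, under $H_0$, we have $\PP{P\leq\alpha}\leq\alpha$ for every $\alpha\in[0,1]$.

The classical permutation p-value is the fraction of $\sigma\in\Scal_n$ with $T(X_\sigma)\geq T(X)$. It stays valid if $\Scal_n$ is replaced by a subgroup, but can fail for other subsets, or if the permutations are weighted unequally. \citet{hemerik2018exact} gave a randomized correction for subsets. The main theorem of \citet{ramdas2023permutation} extends it to arbitrary weights.

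The known proofs of that theorem have two stages. First, exchangeability is used to turn the question into one about the rank of a random entry in a list. Second, a separate validity result for such ranks is invoked. Section~\ref{sec:connections} reviews these arguments.

\subsection{Contributions}

We prove the theorem, for all weights, statistics and exchangeable distributions, with a single construction. Lay the permutations along the unit interval, sorted by their statistics and with lengths equal to their weights, and select one by throwing a uniform point $U$. The p-value is then a length that is visibly at least $U$. The proof, in Section~\ref{sec:proof1}, has no lemma, no limit and no case analysis, and it treats all levels $\alpha$ at once.

The tool is ordinary inverse transform sampling, and Theorems~\ref{thm:main}--\ref{thm:average} below are all due to \citet{ramdas2023permutation}. Our contribution is the shorter route to them, together with a counterexample that settles how their notation must be read.

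\section{Validity by coupling}

\subsection{The test with arbitrary weights}

We begin with the main result.\footnote{Section, theorem and example numbers for \citet{ramdas2023permutation} refer to the arXiv version.}

\begin{theorem}[{\citealp[Theorem 1]{ramdas2023permutation}}]\label{thm:main}
Fix a probability distribution $q$ on $\Scal_n$, and draw $\sigma_0\sim q$ independently of $X$. Then
\begin{equation}\label{eqn:P}
P=\sum_{\sigma\in\Scal_n}q(\sigma)\cdot\One{T\big((X_{\sigma_0^{-1}})_\sigma\big)\geq T(X)}
\end{equation}
is a valid p-value.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. One point about the statement needs attention first.

\paragraph{The order of the two permutations.}
In~\eqref{eqn:P}, the data are rearranged first by $\sigma_0^{-1}$ and then by $\sigma$. \citet{ramdas2023permutation} write this vector as $X_{\sigma\circ\sigma_0^{-1}}$. Their Section 4.2 makes the identification explicitly, and their proof uses the same rule, so~\eqref{eqn:P} is the p-value that they analyze. However, if $\circ$ is composition of functions, as in their footnote 3, then $(x_\tau)_\sigma$ equals $x_{\tau\circ\sigma}$ rather than $x_{\sigma\circ\tau}$. We keep the nested subscripts because the literal reading of $X_{\sigma\circ\sigma_0^{-1}}$ gives a false statement.

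\begin{example}\label{ex:order}
Let $n\geq3$, let $X_1,\dots,X_n$ be i.i.d.\ standard normal, and let $T(x)=x_1$. Take $q$ uniform on $\tau_1,\dots,\tau_n$, where $\tau_k$ swaps $1$ and $k$, and $\tau_1$ is the identity. The literal reading gives
\[
P'=\frac1n\sum_{j=1}^n\One{X_{\tau_j(\sigma_0^{-1}(1))}\geq X_1}.
\]
If $\sigma_0=\tau_1$, then $P'=1/n$ exactly when $X_1$ exceeds all other entries. If $\sigma_0=\tau_k$ with $k\geq2$, then $\tau_j(k)=k$ for all $j\neq k$, so $P'=1/n$ exactly when $X_1>X_k$. Therefore
\[
\PP{P'\leq\frac1n}=\frac1{n^2}+\frac{n-1}{2n}>\frac1n.
\]
This probability is $4/9$ for $n=3$, and tends to $1/2$ as $n\to\infty$. By contrast, \eqref{eqn:P} is here the usual rank p-value $\frac1n\sum_j\One{X_j\geq X_1}$.
\end{example}

The printed formula is also correct if one redefines $x_\sigma$ to have entries $x_{\sigma^{-1}(i)}$. Our proofs apply word for word under that convention.

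\subsection{The test with sampled permutations}

The sum in~\eqref{eqn:P} can be replaced by an average over a sample. The next statement covers i.i.d.\ draws from any $q$, as well as draws without replacement from any subset of $\Scal_n$.

\begin{theorem}[{\citealp[Theorems 2 and 3]{ramdas2023permutation}}]\label{thm:sample}
If $(\sigma_0,\dots,\sigma_M)$ is an exchangeable sequence of random permutations, independent of $X$, then
\begin{equation}\label{eqn:Psample}
P=\frac1{M+1}\sum_{m=0}^M\One{T\big((X_{\sigma_0^{-1}})_{\sigma_m}\big)\geq T(X)}
\end{equation}
is a valid p-value.
\end{theorem}

\noindent The term $m=0$ always equals $1$, and supplies the customary ``$1+$'' in the numerator.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

The law of $P$ depends only on the law of $(X,\sigma_0)$, so we may choose how to generate this pair. Take $Y\eqd X$ and, independently, $U$ uniform on $(0,1]$. Partition $(0,1]$ into intervals, one of length $q(\sigma)$ for each $\sigma$, placed from left to right in decreasing order of $T(Y_\sigma)$.\footnote{Use intervals of the form $(a,b]$, and break ties by a fixed ordering of $\Scal_n$. The partition is then determined by finitely many comparisons among the $T(Y_\sigma)$, so the construction is measurable.} Let $\sigma_0$ be the label of the interval containing $U$, and set $X=Y_{\sigma_0}$. The interval labeled $\sigma$ has length $q(\sigma)$ whatever the value of $Y$, and $Y$ is exchangeable, so for every measurable $B$,
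\[
\PP{\sigma_0=\sigma,\ X\in B}=q(\sigma)\,\PP{Y_\sigma\in B}=q(\sigma)\,\PP{Y\in B}.
\]
Thus $(X,\sigma_0)$ has the required law.

Since $X_{\sigma_0^{-1}}=Y$, the p-value $P$ is the total length of the intervals with $T(Y_\sigma)\geq T(Y_{\sigma_0})$. These include the interval containing $U$ and every interval to its left (Figure~\ref{fig:coupling}). Hence $P\geq U$, and $\PP{P\leq\alpha}\leq\PP{U\leq\alpha}=\alpha$. \qed

\begin{figure}[ht]\centering
\begin{tikzpicture}[x=12cm,y=0.8cm]
\fill[black!15] (0,0) rectangle (0.7,1);
\draw (0,0) rectangle (1,1);
\foreach \cut in {0.15,0.4,0.6,0.7} {\draw (\cut,0) -- (\cut,1);}
\node at (0.075,0.5) {$9$};
\node at (0.275,0.5) {$7$};
\node at (0.5,0.5) {$4$};
\node at (0.65,0.5) {$4$};
\node at (0.85,0.5) {$1$};
\node[above] at (0.5,1) {$\sigma_0$};
\node[below] at (0,0) {$0$};
\node[below] at (1,0) {$1$};
\draw[->,thick] (0.46,-0.7) node[below] {$U$} -- (0.46,0);
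\draw[->,thick] (0.7,-0.7) node[below] {$P$} -- (0.7,0);
\end{tikzpicture}
\caption{Each box is a permutation $\sigma$. Its width is $q(\sigma)$, and the number inside is $T(Y_\sigma)$. The point $U$ selects $\sigma_0$, and $P$ is the shaded length.}
\label{fig:coupling}
\end{figure}

\subsection{Proof of Theorem~\ref{thm:sample}}\label{sec:proof2}

We use the same construction with intervals of equal length. Take $Y$ and $U$ as before and, independently, a copy $\tau=(\tau_0,\dots,\tau_M)$ of the sequence of permutations. Partition $(0,1]$ into $M+1$ equal intervals labeled $m=0,\dots,M$, placed in decreasing order of $T(Y_{\tau_m})$, with ties broken by label. The label $K$ of the interval containing $U$ is uniform and independent of $(Y,\tau)$.

Let $(\sigma_0,\dots,\sigma_M)$ be $\tau$ with entries $0$ and $K$ swapped. This sequence is independent of $Y$, and it has the law of $\tau$ because $\tau$ is exchangeable. Given any value of the sequence, $X=Y_{\sigma_0}$ has the law of $Y$, so the joint law is the required one. Now~\eqref{eqn:Psample} is the total length of the intervals with $T(Y_{\tau_m})\geq T(Y_{\tau_K})$, and again $P\geq U$. \qed

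\subsection{What else the coupling shows}

Two more properties of~\eqref{eqn:P} under $H_0$ can be read off from Section~\ref{sec:proof1}.

\paragraph{Conditional validity.}
If a measurable set $B\subseteq\Xcal^n$ is invariant under permutations, then the event $\{X\in B\}=\{Y\in B\}$ is independent of $U$. Hence $\PP{P\leq\alpha,\ X\in B}\leq\alpha\,\PP{X\in B}$. This is validity given the unordered data, as noted by \citet{ramdas2023permutation}.

\paragraph{Conservativeness.}
Let $\Delta$ be the weight tied with the observed statistic, that is, the sum in~\eqref{eqn:P} with ``$=$'' in place of ``$\geq$''. The intervals with $T(Y_\sigma)>T(Y_{\sigma_0})$ have total length $P-\Delta$ and lie to the left of $U$. Thus $U\leq P\leq U+\Delta$, and for every $\delta\geq0$,
\[
\alpha-\delta-\PP{\Delta>\delta}\leq\PP{P\leq\alpha}\leq\alpha.
\]
In particular, if the values $T(X_\sigma)$ with $q(\sigma)>0$ are almost surely distinct, the Type I error is within $\max_\sigma q(\sigma)$ of $\alpha$.

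\section{Averaged p-values}

Averaging over the choice of $\sigma_0$ makes the p-value less random, at the cost of a factor of two in the guarantee. This too follows from $P\geq U$.

\begin{theorem}[{\citealp[Theorems 4 and 5]{ramdas2023permutation}}]\label{thm:average}
Let $q$ be either a fixed distribution on $\Scal_n$ or the empirical distribution of a sequence $(\sigma_0,\dots,\sigma_M)$ as in Theorem~\ref{thm:sample}. Under $H_0$, the quantity
\[
\bar P=\sum_{\sigma,\sigma'\in\Scal_n}q(\sigma)q(\sigma')\cdot\One{T\big((X_{\sigma'^{-1}})_\sigma\big)\geq T(X)}
\]
satisfies $\PP{\bar P\leq\alpha}\leq2\alpha$ for every $\alpha\in[0,1]$.
\end{theorem}

\begin{proof}
Generate $P\geq U$ as in Section~\ref{sec:proof1} or Section~\ref{sec:proof2}, respectively. In both cases $\sigma_0$ has law $q$ given $(X,q)$, so $\bar P=\EE{P\mid X,q}$. Let $A$ be the event $\{\bar P\leq\alpha\}$, and let $a$ be its probability. Then
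\[
\alpha a\geq\EE{\bar P\,\mathbf{1}_A}=\EE{P\,\mathbf{1}_A}\geq\EE{U\,\mathbf{1}_A}=\int_0^1\PP{A,\ U>u}\,du\geq\int_0^a(a-u)\,du=\frac{a^2}2,
\]
and so $a\leq2\alpha$.
\end{proof}

\noindent The factor of two for averages of p-values goes back to \citet{ruschendorf1982random} and \citet{meng1994posterior}. Its link with conditional expectations of a uniform variable is developed by \citet{wang2024testing}, and the display above is a form of that standard argument.

\section{Relation to earlier work}\label{sec:connections}

We now compare Section~\ref{sec:proof1} with the other routes to Theorem~\ref{thm:main} that we know of.

\subsection{Proofs through rank inequalities}

The first proof of \citet{ramdas2023permutation} rests on an inequality quoted from \citet{harrison2012conservative}: for real numbers $t_i$, weights $w_i\geq0$ and $\alpha\geq0$,
\begin{equation}\label{eqn:harrison}
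\sum_k w_k\One{\sum_i w_i\One{t_i\geq t_k}\leq\alpha}\leq\alpha.
\end{equation}
They split the rejection probability according to the value of $\sigma_0$, change variables in each term, and recombine the terms into the expectation of the left side of~\eqref{eqn:harrison}. Their second proof starts from the sampled test, whose validity comes from that of exchangeable ranks, and passes to the limit by the law of large numbers. More recently, \citet{paul2026probability} have treated tests over arbitrary subsets using general inequalities for order statistics. Our proof needs neither these inequalities nor the reductions that lead to them.

\subsection{The proof by conditioning}

The closest earlier argument, and the shortest we know, comes from the parallel sampler of \citet{besag1989generalized}, whose relevance is explained by \citet[Section 4.2]{ramdas2023permutation}. One first shows that, given the ``hub'' $X_*=X_{\sigma_0^{-1}}$, the data have law $\sum_\sigma q(\sigma)\delta_{(X_*)_\sigma}$. For general Markov kernels, this step appears in the proof of Proposition 3.3 of \citet{howes2023markov}; see also \citet{barber2026monte}. One then recognizes $P$ as a conditional tail probability, quotes the fact that a tail probability evaluated at the observed statistic is a valid p-value, and averages over $X_*$. \citet[Section 3]{barber2025unifying} use this pattern to unify results in conformal prediction.

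For a finitely supported law, the quoted fact is precisely~\eqref{eqn:harrison} with weights summing to one. A self-contained version of this argument must therefore derive the conditional law, prove~\eqref{eqn:harrison}, and then combine the two.

We borrow from this line of work: our $Y$ is the hub. Selecting from sorted intervals is the inversion method \citep{devroye1986nonuniform}, which is also a textbook way to prove the fact about tail probabilities. The saving comes from using it to generate $\sigma_0$ itself, before $X$ is formed. There is then no conditional law to derive and no lemma to apply. What remains is a one-line check of a joint distribution, and the inclusion of $(0,U]$ in a set of length $P$. We have not seen the theorem proved in this way.

\section{Conclusion}

A generalized permutation p-value can be realized as a uniform variable rounded up to the end of a block of tied permutations. This accounts for its validity, for its conservativeness, and for the factor of two after averaging. The only facts about permutations used in the proof are that each one preserves the null distribution and can be undone. The proof therefore applies unchanged to any finite family of measure-preserving bijections with measurable inverses, such as sign flips of symmetric data.

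The coupling is a statement about the null distribution. The effect of $q$ on power is a separate question, which \citet{kim2026generalized} study for two-sample problems.

\end{document}
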